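# The Price of Sequential Local Unlearning for Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Local unlearning removes training points from a Gaussian Process (GP) until the posterior variance at detected anomalies is close to the prior. Its existing analysis takes the anomalies as given, whereas in optimisation and control they appear one at a time. We show that this difference can be as costly as possible. For the RBF kernel with unit noise and fixed tolerances, we construct training sets of size and dimension polynomial in $m$, together with a random sequence of $m$ anomalies. With high probability, every algorithm that unlearns each anomaly on arrival removes $\Omega(m)$ times as many points as the best set in hindsight. The bound is tight, uses no complexity assumption, and covers randomised algorithms with unlimited computation. We also show that, for bounded kernels and fixed noise and tolerance, $O(\mathrm{OPT}^{3/2})$ removals suffice when exhaustive search is allowed. Here $\mathrm{OPT}$ is the hindsight optimum, and the numbers of anomalies and training points are arbitrary.

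## 1 Introduction

When the function modelled by a GP changes in part of its domain, only some of the old data become misleading. Ziomek and Bogunovic [1] propose removing a smallest set of training points that returns the variance at the anomalies to within $\eta$ of the prior. They give a greedy algorithm. Assuming that variance reduction is submodular, they state that it achieves all but a fraction $\gamma$ of the required variance gain with $\mathrm{OPT}\log(1/\gamma)$ removals.

That statement concerns one call with a known set of anomalies. In the intended applications, anomalies are discovered as the agent acts, and the removals accumulate. Variance reduction is also not submodular in general [7]. One would therefore like a guarantee for the whole run that holds for standard kernels.

We show that, in terms of the number $m$ of anomalies, only the trivial guarantee is possible. Solving a separate problem for each anomaly costs at most $m\cdot\mathrm{OPT}$ removals. We prove that $m\cdot\mathrm{OPT}/48$ can be necessary for the RBF kernel, on training sets of polynomial size and dimension. We then give upper bounds showing that such an example requires a large optimum, a growing dimension or domain, and a failure of submodularity.

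**Related Work:** We know of no earlier competitive analysis of GP unlearning. Wendl et al. [6] remove GP training points for a different purpose, namely to lower uncertainty under model mismatch.

Our problem is a form of online covering. Online set cover [2] and online submodular cover [3] have polylogarithmic competitive ratios when their size parameters are polynomially bounded. The polynomial lower bound for set cover of Doron-Arad and Naor [4] therefore needs superpolynomially many possible requests. The closest lower bound is that of Hoppenworth et al. [5], who obtain a ratio $\exp(\Omega(\sqrt{\log N}))$ on instances of size $N$ through an online Min-Rep problem. Our bound concerns different constraints and is polynomial in the size of the entire instance.

The construction combines a hash tree [8], distance amplification by expanders [9], the $\ell_1$ argument for lossless expanders [10], and a closure operation of the kind used in proof complexity [11]. The counters in our algorithms are a classical covering technique [12, 13].

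## 2 Sequential unlearning

Let $k$ be a kernel with $k(x,x)\le1$, let $\sigma^2>0$ be the noise variance, and let $\mathcal D$ be a fixed training set. Inputs may repeat, and each observation is removed separately. For $S\subseteq\mathcal D$, write

$$v_S(u)=\sigma^2_{\mathcal D\setminus S}(u),\qquad d_S(u)=\max\{k(u,u)-\eta-v_S(u),\,0\}.$$

The *deficit* $d_S(u)$ is the quantity $g_{\mathcal D\setminus S,\max}$ of [1] for the single anomaly $u$. It is non-increasing in $S$.

**Definition 2.1.** *A sequential algorithm knows $\mathcal D$ and receives anomalies $u_1,\dots,u_m$ in order. After seeing $u_j$, it chooses $S_j\supseteq S_{j-1}$, where $S_0=\emptyset$. It is $\delta$-valid if always $d_{S_j}(u_j)\le\delta$. The hindsight optimum is*

$$\mathrm{OPT}=\min\{|S| : d_S(u_j)=0\text{ for all }j\}.$$

Our main result, proved in Appendix A, is the following.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Fix $\eta\in(0,1)$ and $0<\delta<\eta\log(1/\eta)$. Let $k(x,x')=e^{-\|x-x'\|^2/2}$ and $\sigma^2=1$. For every sufficiently large power of two $m$, there are a training set $\mathcal D$ and points $u_{j,b}$, for $j\in[m]$ and $b\in[q]$, such that:*

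1. *$|\mathcal D|$, $q$ and the input dimension are at most $m^C$.*
2. *$d_\emptyset(u_{j,b})\le\eta\log(1/\eta)$ for all $j,b$.*
3. *If $z$ is uniform on $[q]^m$ and $u_j=u_{j,z_j}$, then every $\delta$-valid algorithm, possibly randomised, satisfies*

$$\Pr\Big[\,|S_m|>\frac m{48}\,\mathrm{OPT}\Big]\ge1-\frac1m .$$

The stopping rule of [1] ends a call once the deficit has fallen to a fraction $\gamma$ of its initial value. By item 2, a procedure that applies this rule to each anomaly is $\delta$-valid with $\delta=\gamma\eta\log(1/\eta)$. The theorem thus covers all fixed $\eta,\gamma\in(0,1)$.

By item 1, the ratio is also at least $|\mathcal D|^{1/C}/48$. If removed points may later be restored, the same bound applies to the number of distinct points ever removed, since the unions of the removed sets form a valid algorithm.

The idea is to encode $z$ by a tree of hash functions, so that the best set to remove spells out the codeword of $z$. The posterior covariance acts as a decoder. With high probability, the next symbol $z_j$ is not on the short list compatible with the earlier removals. The variance at $u_j$ then stays low until the algorithm has paid for a constant fraction of a new codeword.

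### An upper bound independent of the number of anomalies

Theorem 2.2 forces $\Omega(\mathrm{OPT}^{1+1/C})$ removals. Algorithm 1 shows that a bound in terms of $\mathrm{OPT}$ alone does exist.

---

**Algorithm 1** Sequential unlearning with counters and saturation

Maintain the removed set $S$, a counter for each training point, and a weighted list of anomalies. Let $\kappa\in\{1,2,4,\dots\}$ be the smallest value that is at least the optimum for the anomalies seen so far. At the start, and whenever $\kappa$ changes, zero the counters and empty the list.

On receiving $u$, update $\kappa$ and repeat the following while $d_S(u)>\delta$.

1. Compute $w=(K_{\mathcal D\setminus S}+\sigma^2I)^{-1}\boldsymbol k_{\mathcal D\setminus S}(u)$ and $p_i=w_i^2/\|w\|^2$.
2. Add $\theta p_i$ to each counter $i$, and append $u$ to the list with weight $\theta$. Take $\theta$ as large as possible subject to all counters being at most $1$ and the list weight being at most $\kappa/\delta$. Remove the points whose counters reach $1$.
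3. If the list weight equals $\kappa/\delta$, *saturate*: while removing some set of at most $\kappa$ points would raise the weighted mean of $v_S$ over the list by at least $\delta/40$, remove such a set. Then empty the list.

---

Let $\Gamma_\lambda(s)$ be the maximum of $\log\det(I+K_A/\lambda)$ over $A\subseteq\mathcal D$ with $|A|\le s$. We prove the following in Appendix B.

**Theorem 2.3.** *Let $0<\delta\le1$. Algorithm 1 is $\delta$-valid, and for every $\lambda\ge\sigma^2$,*

$$|S_m|\le\frac{164\,\mathrm{OPT}}{\delta}\left(\frac{5\lambda}{\sigma^2}+\frac{40\,\Gamma_\lambda(\mathrm{OPT})}{\delta}\right).$$

*In particular, $|S_m|=O\big(\mathrm{OPT}/\delta+(\mathrm{OPT}/\delta)^{3/2}/\sigma\big)$.*

Computing $\kappa$ and saturating use exhaustive search, which is also permitted to the algorithms in Theorem 2.2.

For the RBF kernel with fixed noise on a fixed compact convex subset of $\mathbb R^d$, Srinivas et al. [14, Theorem 5] show that $\Gamma_{\sigma^2}(s)=O(\log^{d+1}(2s))$. For fixed $\delta$, the ratio is then polylogarithmic in $\mathrm{OPT}$. Hence Theorem 2.2 cannot hold on such a domain.

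## 3 Examples with submodular variance reduction

Both examples below use the linear kernel on the unit ball and $\sigma^2=1$.

### 3.1 Repeated greedy calls

Calling the greedy algorithm of [1] on each anomaly admits no bound in terms of $\mathrm{OPT}$. Take $\eta=1/3$, orthonormal vectors $e_0,\dots,e_m$, training inputs $e_0,e_0,e_1,\dots,e_m$, and anomalies $u_j=(e_0+e_j)/\sqrt2$. Each deficit is $1/4$. Removing $e_j$ gains $1/4$, while removing one copy of $e_0$ gains $1/12$. Greedy therefore removes $m$ points, although the two copies of $e_0$ suffice for all anomalies.

### 3.2 The best deterministic ratio

**Proposition 3.1.** *Suppose that $F_u(A)=k(u,u)-\sigma_A^2(u)$ is submodular on $\mathcal D$ for every anomaly $u$. For every $\delta>0$, some deterministic $\delta$-valid algorithm removes at most $(1+\eta/\delta)\mathrm{OPT}$ points. If $\delta<\eta\le1/4$, no deterministic $\delta$-valid algorithm has ratio below $\eta/\delta$ on all such instances.*

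The proof is in Appendix C. It follows that the instances of Theorem 2.2 are not submodular. It also follows that, even under submodularity, deterministic sequential unlearning depends linearly on the inverse tolerance.

## 4 Conclusions

For high-dimensional RBF models, no sequential algorithm improves on the trivial ratio $m$ by more than a constant factor, even on instances of polynomial size. For fixed noise and tolerances as in Theorem 2.2, the best exponent $\alpha$ in a guarantee $O(\mathrm{OPT}^\alpha)$ lies in $[1+1/C,\,3/2]$. We have not determined it, and our constant $C$ is large. Our results concern a fixed training set and a requirement imposed on each anomaly. Requirements on the average deficit are a different problem.

## A Proof of Theorem 2.2

### A.1 The code

Let $m=2^h$ and set

$$L=1216,\qquad \mathcal P_i=[L]^i,\qquad P=L^h,\qquad b_i=288^{h-i}m^5P,\qquad q=b_0^2 .$$

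The numbers $P$, $b_i$ and $q$ are polynomial in $m$, and $\mathcal P_0$ has one element. Let $X=[q]^{\{0,1\}\times[9]}$, so that $|X|=q^{18}$.

**Lemma A.1.** *For large $m$, the following exist.*

*(a) Maps $H_1,\dots,H_L:X\to[q]$ such that every $Y\subseteq X$ with $|Y|\le b_0$ has $|N(Y)|\ge\frac{31}{32}L|Y|$, where $N(Y)=\{(s,H_s(x)):s\in[L],\,x\in Y\}$.*

*(b) For each $i$, permutations $\pi_{i,1},\dots,\pi_{i,9}$ of $\mathcal P_i$ such that, whenever $G$ contains at least half of $\mathcal P_i$, at least three quarters of the $p\in\mathcal P_i$ have $\pi_{i,r}(p)\in G$ for some $r$.*

*Proof.* Choose all maps and permutations uniformly and independently.

For (a), fix $Y$ of size $y\le\sqrt q$ and reveal its $Ly$ hash values in order. Each repeats an earlier value of the same map with conditional probability at most $q^{-1/2}$. Failure needs more than $Ly/32=38y$ repeats, so it has probability at most $2^{Ly}q^{-19y}$. A union bound gives $\sum_{y\ge1}(2^L/q)^y<1$.

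For (b), failure gives a set $G$ as in the statement and a set of more than $|\mathcal P_i|/4$ positions that all nine permutations map outside $G$. For a fixed pair of sets, this has probability at most $2^{-9|\mathcal P_i|/4}$. There are at most $4^{|\mathcal P_i|}$ pairs. ∎

Consider the complete binary tree with leaves $1,\dots,m$ at level $0$. Given $z\in[q]^m$, assign to each node $\xi$ at level $i$ a word $c_\xi\in[q]^{\mathcal P_i}$. Leaf $j$ receives $z_j$. If $\xi$ has children $\xi_0,\xi_1$ at level $i$, define, for $p\in\mathcal P_i$ and $s\in[L]$,

$$x_\xi(p)=\big(c_{\xi_e}(\pi_{i,r}(p))\big)_{e\in\{0,1\},\,r\in[9]}\in X,\qquad c_\xi(p,s)=H_s(x_\xi(p)).$$

We now linearise the path from leaf $j$ to the root. Let $e(j,i)\in\{0,1\}$ record which child the level-$i$ node of this path is. A *$j$-system* consists of vectors $\mu_{i,p}\in\mathbb R^{q}$ for $0\le i\le h$ and $\nu_{i,p}\in\mathbb R^X$ for $0\le i<h$, indexed by $p\in\mathcal P_i$, such that for all $i<h$ and all $p,s,r,a$,

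$$\mu_{i+1,(p,s)}(a)=\sum_{x:\,H_s(x)=a}\nu_{i,p}(x),\qquad \mu_{i,\pi_{i,r}(p)}(a)=\sum_{x:\,x_{e(j,i),r}=a}\nu_{i,p}(x).\tag{1}$$

The $j$-systems form a linear space $V_j$. Write $\mu_0$ for the single $\mu$-vector at level $0$. Call the entries of the $\nu_{i,p}$ *inner entries*, those of the $\mu_{h,p}$ *root entries*, and both kinds *observed entries*.

Each $z$ gives an *honest* $j$-system. Its vectors are the indicators of the symbols $c_\xi(p)$ and tuples $x_\xi(p)$ along the path. It has $P$ nonzero root entries and at most $P$ nonzero inner entries, all equal to $1$.

The *mass* of a set of entries is the sum of their absolute values. The next lemma allows entries of either sign.

**Lemma A.2.** *Let $j\in[m]$, and let $T\subseteq\mathcal P_h\times[q]$ have $|T|\le b_h$. There is a set $B\subseteq[q]$ with $|B|\le b_0$, depending only on $j$ and $T$, for which the following holds.*

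*Take any $j$-system and any set $W$ of at most $b_h$ observed entries. Suppose that the other observed entries have mass at most $\tau$, and that $|\mu_0(b)|>4m\tau$ for some $b\notin B$. Then $W$ contains at least $P/2$ root entries $\mu_{h,p}(a)$ with $(p,a)\notin T$.*

*Proof.* **Defining $B$.** We construct sets $B_{i,p}\subseteq[q]$ of size at most $b_i$ from the root down. Start with $B_{h,p}=\{a:(p,a)\in T\}$.

Given the sets at level $i+1$ and $p\in\mathcal P_i$, put $Z=\{(s,a):a\in B_{i+1,(p,s)}\}$. Let $A=A_{i,p}$ maximise

$$\Phi(A)=\tfrac{15}{16}L|A|-|N(A)\setminus Z|$$

over subsets of $X$ of size at most $b_0$. Since $\Phi(A)\ge\Phi(\emptyset)=0$ and $|Z|\le Lb_{i+1}$, Lemma A.1(a) gives $|A|\le32b_{i+1}$.

If $Y$ is disjoint from $A$ and $|Y|\le b_h$, then $|A\cup Y|\le33b_{i+1}\le b_0$. Hence $\Phi(A\cup Y)\le\Phi(A)$, which says that

$$|N(Y)\setminus(Z\cup N(A))|\ge\tfrac{15}{16}L|Y|.\tag{2}$$

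Now let

$$B_{i,p'}=\{x_{e(j,i),r}: r\in[9],\ x\in A_{i,\pi_{i,r}^{-1}(p')}\}.$$

Its size is at most $9\cdot32b_{i+1}=b_i$. Take $B$ to be the set at level $0$.

**Propagating mass to the root.** Let $\theta_i=2^{-i}|\mu_0(b)|-3\tau$. Call $p\in\mathcal P_i$ *good* if $\mu_{i,p}$ has mass at least $\theta_i$ outside $B_{i,p}$. We show by induction that at least half of the positions at each level are good. This holds at level $0$ because $b\notin B$.

Suppose it holds at level $i$. By Lemma A.1(b), at least three quarters of the $p\in\mathcal P_i$ have a good $\pi_{i,r}(p)$. Fix such a $p$, and write $\nu=\nu_{i,p}$ and $A=A_{i,p}$. By the second equation in (1) and the definition of $B_{i,\pi_{i,r}(p)}$, the vector $\nu$ has mass at least $\theta_i$ outside $A$. Let $Y$ consist of the $x\notin A$ whose entry $\nu(x)$ belongs to $W$. Its mass $y$ is at least $\theta_i-\tau$.

Order $Y$ by decreasing $|\nu(x)|$. Call a pair $(x,s)$ *stale* if $(s,H_s(x))\in Z\cup N(A)$, or if an earlier element of $Y$ has the same $H_s$-value. By (2), the first $l$ elements of $Y$ belong to at most $Ll/16$ stale pairs, for every $l$.

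Let $y_s$ be the mass of the $x\in Y$ for which $(x,s)$ is stale. Summation by parts gives $\sum_sy_s\le Ly/16$. Thus $y_s\le y/4$ for at least three quarters of the $s$.

Fix such an $s$. The elements of $Y$ that are not stale have distinct hash values, which lie outside $B_{i+1,(p,s)}\cup H_s(A)$. In the first equation of (1), all other contributions to these values come from stale elements or from entries outside $W$. The mass of $\mu_{i+1,(p,s)}$ outside $B_{i+1,(p,s)}$ is therefore at least

$$(y-y_s)-y_s-\tau\ \ge\ y/2-\tau\ \ge\ \theta_{i+1}.$$

So at least a fraction $9/16$ of level $i+1$ is good, completing the induction.

Finally, $\theta_h>\tau$. Every good root position must therefore have an entry in $W$ that lies outside $T$. ∎

### A.2 The training set

Choose $\zeta>\log(1/\eta)$ so close to $\log(1/\eta)$ that $\bar d=(1+\zeta)e^{-\zeta}-\eta$ exceeds $\delta$. Since $(1+\zeta)e^{-\zeta}$ is strictly decreasing, $\bar d<\eta\log(1/\eta)$. Fix $\varepsilon\in(0,1)$ with

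$$e^{-\zeta}+2\varepsilon\le\eta,\qquad \delta<\bar d-8\varepsilon,\qquad \bar d+\varepsilon\le\eta\log(1/\eta).\tag{3}$$

Let $\rho^2=\varepsilon/(2P)$. Give $V_j$ the Euclidean norm whose square is

$$\|\mu_0\|_2^2+\rho^2\sum(\text{observed entry})^2 .$$

Honest systems have squared norm at most $1+\varepsilon$. The input space is the orthogonal sum $V_1\oplus\dots\oplus V_m$.

For each observed entry $o$ of $V_j$, let $\phi_{j,o}\in V_j$ represent the linear functional "$\rho$ times entry $o$". Then $\|\phi_{j,o}\|\le1$.

Let $\ell_{j,b}\in V_j$ represent the functional $\mu_0(b)$. Then $\|\ell_{j,b}\|\le1$. Testing against an honest system with $z_j=b$ gives $\|\ell_{j,b}\|^2\ge1/2$. Define

$$u_{j,b}=\sqrt\zeta\,\ell_{j,b}/\|\ell_{j,b}\|.$$

Let $\Omega$ be a multiset of $m^4$ vectors in $\{\pm1\}^m$ whose coordinates are uniform and four-wise independent. One obtains it by taking one bit of each value of the polynomials of degree at most three over $\mathbb F_m$. For uniform $\omega\in\Omega$,

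$$\mathbb E\langle\omega,y\rangle^2=\|y\|^2,\qquad\mathbb E\langle\omega,y\rangle^4\le3\|y\|^4.\tag{4}$$

For an integer $R$ and $t=R^{-1/3}$, the training set consists of the following points.

- For each $j$ and each inner entry $o$, an *inner group* of $R$ copies of $t\phi_{j,o}$.
- For each root entry $o=(p,a)$, a *root group* containing $R$ copies of $tm^{-1/2}\sum_j\omega_j\phi_{j,o}$ for every $\omega\in\Omega$. It has $Rm^4$ points.
- $Rm^5P$ copies of the origin.

All inputs have norm at most $t$. We have $|\mathcal D|=n_0R$, where $n_0$ is polynomial in $m$ and independent of $R$. Each $V_j$ has at most $n_0$ observed entries, and these determine the system. Put

$$\tau=5n_0\sqrt{2m}\,\rho^{-1}R^{-1/6},\qquad M=Rm^5P/24 .$$

Take $R$ to be a sufficiently large absolute power of $m$. Then, for large $m$,

$$|\mathcal D|t^4=n_0R^{-1/3}\le\varepsilon,\qquad R^{-1/2}\le\varepsilon,\qquad8m\tau\le\varepsilon.\tag{5}$$

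This establishes item 1.

### A.3 The variance after removal

In the reproducing kernel Hilbert space (RKHS) of $k$, the Woodbury identity gives $v_S(u)=\langle k_u,(I+\sum_{x\in\mathcal D\setminus S}k_x\otimes k_x)^{-1}k_u\rangle$, where $k_x=k(\cdot,x)$. Equivalently,

$$v_S(u)=\max_{g\ne0}\frac{g(u)^2}{Q_S(g)},\qquad Q_S(g)=\|g\|^2+\sum_{x\in\mathcal D\setminus S}g(x)^2.\tag{6}$$

Let $k_2(x,x')=e^{\langle x,x'\rangle}-1-\langle x,x'\rangle$. Expanding the exponential shows that the RKHS consists of the functions

$$g(x)=e^{-\|x\|^2/2}\big(\alpha+\langle\beta,x\rangle+\psi(x)\big),\qquad\|g\|^2=\alpha^2+\|\beta\|^2+\|\psi\|^2,$$

where $\psi$ lies in the RKHS of $k_2$. Since $k_2(x,x)\le\|x\|^4$ on the unit ball, $|\psi(x)|\le t^2\|\psi\|$ at every training input. For $\|u\|^2=\zeta$, put

$$\bar v=e^{-\zeta}k_2(u,u)=1-(1+\zeta)e^{-\zeta}=1-\eta-\bar d .$$

**Lemma A.3.** *Item 2 holds, and $\mathrm{OPT}\le48M/m$ for every $z$.*

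*Proof.* Let $u=u_{j,b}$. Let $\beta$ be the projection of $u$ onto any subspace orthogonal to all inputs in $\mathcal D\setminus S$. Take $\alpha=0$ and $\psi=k_2(\cdot,u)$. Then $g(u)=e^{-\zeta/2}\|g\|^2$, and (5) gives $Q_S(g)\le(1+\varepsilon)\|g\|^2$. Since $e^{-\zeta}\|g\|^2=\bar v+e^{-\zeta}\|\beta\|^2\le1$, equation (6) yields

$$v_S(u)\ge\bar v+e^{-\zeta}\|\beta\|^2-\varepsilon.\tag{7}$$

With $S=\emptyset$ and $\beta=0$, this gives $d_\emptyset(u)\le\bar d+\varepsilon$, proving item 2.

Given $z$, remove the $P$ root groups $(p,c_{\rm root}(p))$. For every $j$, also remove the inner groups of $V_j$ at which the honest $j$-system is nonzero. This costs at most

$$PRm^4+mPR\le2PRm^4=48M/m .$$

Each honest $j$-system is now orthogonal to every remaining input. It has inner product $1$ with $\ell_{j,z_j}$, so the projection $\beta$ of $u_{j,z_j}$ onto its span satisfies $\|\beta\|^2\ge\zeta/(1+\varepsilon)$. By (7) and (3),

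$$v_S(u_{j,z_j})\ge1-e^{-\zeta}-2\varepsilon\ge1-\eta.\qquad∎$$

Call a group *open* if more than $1/12$ of its points have been removed. If $|S|\le M$, at most $12M/R\le b_h$ groups are open.

**Lemma A.4.** *Let $j,T,B$ be as in Lemma A.2, and let $b\notin B$. If $|S|\le M$ and $d_S(u_{j,b})\le\delta$, then at least $P/2$ root groups outside $T$ are open.*

*Proof.* Write $u=u_{j,b}$, and let $g$ attain (6) with $Q_S(g)=1$. Let $\alpha,\beta,\psi$ be its components. At least $R$ copies of the origin remain, so $|\alpha|=|g(0)|\le R^{-1/2}$.

Consider a group that is not open. At least $R/2$ of its points remain. Since $\langle\beta,x\rangle=e^{\|x\|^2/2}g(x)-\alpha-\psi(x)$, the root mean square of $\langle\beta,x\rangle$ over these points is at most

$$\sqrt{2e/R}+R^{-1/2}+t^2\le5R^{-1/2}.$$

For an inner group, the corresponding entry of $\beta$ is therefore at most $5\rho^{-1}R^{-1/6}$ in absolute value.

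For a root group, let $y\in\mathbb R^m$ collect the corresponding entries of the $m$ components of $\beta$. Then $\langle\beta,x\rangle=t\rho m^{-1/2}\langle\omega,y\rangle$. By (4) and Cauchy–Schwarz, the removed points contribute at most $\sqrt{3/12}\,\|y\|^2$ to the group mean of $\langle\omega,y\rangle^2$. The mean over the remaining points is thus at least $\|y\|^2/2$, so

$$\|y\|\le5\sqrt{2m}\,\rho^{-1}R^{-1/6}.$$

Now consider the component of $\beta$ in $V_j$, and let $W$ be its observed entries whose groups are open. Then $|W|\le b_h$, and we have just shown that the other observed entries have mass at most $\tau$.

Suppose that $|\mu_0(b)|\le4m\tau$. By (5),

$$e^{-\zeta/2}|\langle\beta,u\rangle|\le\sqrt2\,|\mu_0(b)|\le\varepsilon .$$

Also $|\alpha|\le\varepsilon$ and $e^{-\zeta/2}|\psi(u)|\le\sqrt{\bar v}$. Hence $v_S(u)\le(\sqrt{\bar v}+2\varepsilon)^2\le\bar v+8\varepsilon$. This gives $d_S(u)\ge\bar d-8\varepsilon>\delta$, a contradiction.

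So $|\mu_0(b)|>4m\tau$, and Lemma A.2 applies. ∎

### A.4 The sequential argument

Condition on the algorithm's random choices. If $|S_{j-1}|\le M$, let $T_j$ be the set of root groups open before round $j$, and let $B^{(j)}$ be the set that Lemma A.2 gives for $j$ and $T_j$. Otherwise let $B^{(j)}=\emptyset$.

The set $B^{(j)}$ depends only on $z_1,\dots,z_{j-1}$. Therefore, with probability at least $1-mb_0/q\ge1-1/m$, we have $z_j\notin B^{(j)}$ for every $j$.

On this event, suppose that $|S_m|\le M$. By Lemma A.4, every round opens at least $P/2$ new root groups. The groups are disjoint, so

$$|S_m|>m\cdot\frac P2\cdot\frac{Rm^4}{12}=M,$$

a contradiction. Hence $|S_m|>M\ge m\,\mathrm{OPT}/48$ by Lemma A.3. This proves item 3. ∎

## B Proof of Theorem 2.3

Call a period with constant $\kappa$ an *epoch*, and a period in which the list is filled and then saturated a *phase*.

Whenever $d_S(u)>\delta$ we have $w\neq0$, so step 1 is well defined. Each iteration removes a point or completes a phase, and the total weight in an epoch is at most $|\mathcal D|$. The loop therefore terminates, and the algorithm is $\delta$-valid. If $\mathrm{OPT}=0$ it removes nothing, so assume $\mathrm{OPT}\ge1$.

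Fix an epoch, and let $O$ be an optimal set for all anomalies seen up to its end. Then $|O|\le\min\{\kappa,\mathrm{OPT}\}$. Write $\Gamma=\Gamma_\lambda(\mathrm{OPT})$.

Let $f$ denote the GP. Given the observations in $\mathcal D\setminus(S\cup O)$, let $C_S$ be the covariance matrix of $f$ on $O$, and let $c_S$ be its covariance vector with $f(u)$. For $A\subseteq O$, define

$$G_\lambda(S,A)=\max_{y\text{ supported on }A}\big\{2y^\top c_S-y^\top(C_S+\lambda I)y\big\}.$$

This is the further variance reduction at $u$ from observing $A$ with noise variance $\lambda$. It is at most $1$ and non-increasing in $\lambda$. Moreover,

$$G_{\sigma^2}(S,O\setminus S)=v_{S\cup O}(u)-v_S(u).\tag{8}$$

The maximiser in (8) is the restriction to $O\setminus S$ of the vector $w$ in step 1. Indeed, both give the coefficients of the observations at $O\setminus S$ in the posterior mean at $u$.

We use the potential

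$$\Psi(S)=\log\det(I+C_S/\lambda)-\log\det(I+K_{O\setminus S}/\lambda).$$

It lies in $[-\Gamma,\Gamma]$. As $S$ grows, the first determinant cannot decrease and the second cannot increase.

**Lemma B.1.** *Let $S\subseteq S'$. If some $u$ satisfies $G_\lambda(S,O\setminus S)\ge\delta/2$ and $G_\lambda(S',O\setminus S')<\delta/20$, then $\Psi(S')-\Psi(S)\ge\delta/20$.*

*Proof.* Put $A=O\setminus S$, $A'=O\setminus S'$ and $g=G_\lambda(S,A')$.

*Case $g\le\delta/4$.* Condition on $\mathcal D\setminus(S\cup O)$, and on $A'$ observed with noise $\lambda$. Let $\Sigma$ be the resulting covariance of $f$ on $A\setminus A'$, and let $c$ be its covariance with $f(u)$. The variance of $f(u)$ is at most $1$, so $cc^\top\preceq\Sigma$. Therefore

$$\frac\delta4\le G_\lambda(S,A)-g=c^\top(\Sigma+\lambda I)^{-1}c\le\frac{\|\Sigma\|}{\|\Sigma\|+\lambda}\le\log\det(I+\Sigma/\lambda).$$

Dropping the conditioning on $\mathcal D\setminus(S\cup O)$ can only increase $\Sigma$. By the Schur determinant formula, the right side is thus at most

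$$\log\det(I+K_A/\lambda)-\log\det(I+K_{A'}/\lambda)\le\Psi(S')-\Psi(S).$$

*Case $g>\delta/4$.* Let $y$ attain $G_\lambda(S,A')$, so that $y^\top c_S=y^\top(C_S+\lambda I)y=g$. Put $a=y^\top(C_{S'}-C_S)y$.

Passing from $S$ to $S'$ adds a positive semidefinite matrix to the joint covariance of $(f|_O,f(u))$. Its last diagonal entry is at most $1$, so $|y^\top(c_{S'}-c_S)|\le\sqrt a$. If $a\le g^2/4$, then optimising over multiples of $y$ gives

$$G_\lambda(S',A')\ge\frac{(g/2)^2}{g+g^2/4}\ge\frac g5>\frac\delta{20},$$

contrary to the hypothesis. Hence $a>g^2/4$, and

$$\Psi(S')-\Psi(S)\ge\log\frac{\det(C_{S'}+\lambda I)}{\det(C_S+\lambda I)}\ge\log\Big(1+\frac ag\Big)\ge\log\Big(1+\frac\delta{16}\Big)\ge\frac\delta{20}.\qquad∎$$

**Counting phases.** At the start of each iteration, the quantity (8) is at least $d_S(u)>\delta$. Call the iteration *direct* if $G_\lambda(S,O\setminus S)<\delta/2$ at that moment.

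In a direct iteration, using $w_{O\setminus S}$ as a test vector gives $\delta-\lambda\|w_{O\setminus S}\|^2<\delta/2$. We also have

$$\sigma^2\|w\|^2\le w^\top(K_{\mathcal D\setminus S}+\sigma^2I)w\le1 .$$

So at least a fraction $\sigma^2\delta/(2\lambda)$ of the iteration's weight goes to counters in $O$. These counters absorb at most $\kappa$ in total. Direct iterations therefore have total weight at most $2\lambda\kappa/(\sigma^2\delta)$, and they carry more than half the weight in at most $4\lambda/\sigma^2$ completed phases.

Consider any other completed phase, and let $S'$ be the removed set at its end. After saturation, the weighted mean of $v_{S'\cup O}-v_{S'}$ over the list is below $\delta/40$. Some iteration that is not direct therefore has an anomaly $u$ with $v_{S'\cup O}(u)-v_{S'}(u)<\delta/20$. By (8) and $\lambda\ge\sigma^2$, Lemma B.1 applies. Thus $\Psi$ rises by at least $\delta/20$ during the phase, and there are at most $40\Gamma/\delta$ such phases.

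**Counting removals.** Variances lie in $[0,1]$, so one saturation removes at most $40\kappa/\delta$ points. The number of removals made by counters is at most the total weight. Allowing for one unfinished phase, the epoch removes at most

$$\frac{41\kappa}\delta\left(1+\frac{4\lambda}{\sigma^2}+\frac{40\Gamma}\delta\right)$$

points. The values of $\kappa$ sum to less than $4\,\mathrm{OPT}$, which proves the first bound.

For the second bound, use $\Gamma\le\mathrm{OPT}/\lambda$ and take $\lambda=\sigma^2+\sigma\sqrt{\mathrm{OPT}/\delta}$. ∎

## C Proof of Proposition 3.1

**Upper bound.** Keep a counter for each point, initially zero. While $d_S(u)>\delta$, order $A=\mathcal D\setminus S$ arbitrarily. Let $p_i$ be the marginal contribution of point $i$ to $F_u$ in this order, divided by $F_u(A)$. The $p_i$ are non-negative and sum to one. Raise the counters at rates $p_i$ until one reaches $1$, and remove that point.

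Let $O$ be optimal in hindsight. By submodularity, the marginal contributions of $A\setminus O$ sum to at most $F_u(A\setminus O)\le\eta$. Since $F_u(A)>\eta+\delta$, at least a fraction $\delta/(\eta+\delta)$ of every increase goes to $O$. The total increase, and hence the number of removals, is at most $(1+\eta/\delta)|O|$.

**Lower bound.** Use the linear kernel, $\sigma^2=1$, and orthonormal inputs $e_1,\dots,e_n$ with $n=\lceil\eta/\delta\rceil$. Then $F_u(A)=\frac12\sum_{e_i\in A}\langle u,e_i\rangle^2$ is modular.

If $r\ge2$ points remain, present the anomaly with coordinate $\sqrt{2\eta/(r-1)}$ along each of them and zero elsewhere. Its squared norm is at most $4\eta\le1$, and its deficit is $\eta/(r-1)>\delta$. If one point remains, present that point, whose deficit is $1/2-\eta>\delta$.

Every round forces a removal, so eventually all $n$ points are removed. A point removed in the last round was present in every round, and removing it alone gives zero deficit at every anomaly. Hence $\mathrm{OPT}=1$, and the ratio is $n\ge\eta/\delta$. ∎
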